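# A SHORT PROOF OF CONVERGENCE OF THE CONTINUOUS GRADIENT METHOD FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Abstract*

We give a short, self-contained proof of the theorem of Jaćimović and Mijajlović on the continuous gradient method for quasi-variational inequalities. The operator is strongly monotone and Lipschitz continuous, and the projection onto the feasible set varies with a small Lipschitz constant $\alpha$. One inequality for projections onto two sets yields existence, uniqueness and the rate of convergence. For $\alpha>0$ it gives exponential convergence on the whole closed interval of step sizes in the theorem, including the endpoints, where the earlier estimate degenerates. Under additional assumptions on the operator or the parameters, it also gives short proofs of a sharper rate for translated sets and of a corrected second-order theorem.

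*Key words: quasi-variational inequalities, continuous gradient method, metric projection*

## 1. INTRODUCTION

A quasi-variational inequality is a variational inequality whose feasible set depends on the unknown, as happens in generalized Nash games. Jaćimović and Mijajlović studied a continuous gradient method for such problems in [3], and their main result is Theorem 3 of that paper. Its proof quotes an existence theorem, splits a difference of two projections by the triangle inequality, and inserts the result into the derivative of a Lyapunov function. This splitting underlies the existence condition of Noor and Oettli [6] and remains the standard tool (see [2, Lemma 2.3] and [8]). Nesterov and Scrimali [5] obtained existence under a weaker condition by solving a sequence of auxiliary variational inequalities. For translated feasible sets, see also [1] and [7].

In this paper the splitting is replaced by an inequality between squared norms (Lemma 1). The theorem then follows from two displayed estimates, and the step-size condition becomes a lower bound on one quadratic polynomial. No existence theorem for variational inequalities is needed. The idea of sending a point to infinity along a normal ray, used in the lemma, is borrowed from the existence proof in [5]. We have not found the lemma itself, or this use of it, in the literature. Remark 2 says exactly where the proof saves work and where it does not.

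Let $H\ne\{0\}$ be a real Hilbert space, and let $C:H\to2^H$ have nonempty closed convex values. Throughout, $F:H\to H$ satisfies, with $0<\mu\le L$,

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\quad\forall\,x,y\in H,\tag{1.1}$$

$$\|F(x)-F(y)\|\le L\|x-y\|,\quad\forall\,x,y\in H.\tag{1.2}$$

The problem is to

$$\text{find }x_*\in C(x_*)\text{ such that }\langle F(x_*),y-x_*\rangle\ge0,\quad\forall\,y\in C(x_*).\tag{1.3}$$

We use Banach's contraction principle and the characterization of the projection onto a nonempty closed convex set $K$:

$$p=\pi_K(z)\iff p\in K\ \text{ and }\ \langle z-p,y-p\rangle\le0,\quad\forall\,y\in K.\tag{1.4}$$

## 2. CONTINUOUS GRADIENT METHOD

Assume that, for some $\alpha\ge0$,

$$\|\pi_{C(x)}(z)-\pi_{C(y)}(z)\|\le\alpha\|x-y\|,\quad\forall\,x,y,z\in H.\tag{2.1}$$

Put $T_\lambda x=\pi_{C(x)}(x-\lambda F(x))$. The method of [3] is

$$x'(t)+x(t)=T_{\lambda(t)}x(t),\quad t\ge0,\qquad x(0)=x_0.\tag{2.2}$$

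We take $\lambda(t)$ continuous. Everything in this section also holds for measurable, locally bounded $\lambda(t)$, with locally absolutely continuous trajectories and derivatives taken almost everywhere.

The following is Theorem 3 of [3], with a second rate added.

**Theorem 1.** *Let (1.1), (1.2) and (2.1) hold with $\alpha<\frac{\mu^2}{L(L+\sqrt{L^2-\mu^2})}$, and let*

$$\Big|\lambda(t)-\frac{\mu}{L^2}\Big|\le\frac{\sqrt{\mu^2-L^2(2\alpha-\alpha^2)}}{L^2},\quad t\ge0.\tag{2.3}$$

*Then (1.3) has a unique solution $x_*$, and the trajectory of (2.2) satisfies*

$$\|x(t)-x_*\|^2\le\exp\{-a_0t\}\,\|x_0-x_*\|^2\tag{2.4}$$

*for every constant $a_0$ such that*

$$a_0\le a(t):=1-\Big(\alpha+\sqrt{1-2\lambda(t)\mu+\lambda^2(t)L^2}\Big)^2,\quad\forall\,t\ge0.$$

*Estimate (2.4) also holds with $a_0=2\alpha(1-\alpha)$. In particular, $x(t)\to x_*$ exponentially if $\alpha>0$ or $\inf_t a(t)>0$.*

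The last proviso cannot be dropped: if $\alpha=0$, $C(x)\equiv H$ and $\lambda\equiv0$, every trajectory is constant. Nothing is lost relative to [3], where the proof takes $\alpha>0$ and the statement includes $a(t)\ge a_0>0$. The latter inequality does not follow from (2.3), because $a(t)=0$ at both endpoints of that interval. The second rate shows that, for $\alpha>0$, convergence does not depend on it.

**Lemma 1.** *Let $P,Q\subset H$ be nonempty closed convex sets with $\|\pi_P(\zeta)-\pi_Q(\zeta)\|\le\delta$ for all $\zeta\in H$. Then*

$$\|\pi_P(z)-\pi_Q(w)\|^2\le\|z-w\|^2+\delta^2,\quad\forall\,z,w\in H.$$

*Proof.* Let $p=\pi_P(z)$, $q=\pi_Q(w)$ and $u=(z-p)-(w-q)$. For $s>0$, the point $z_s=p+s(z-p)$ has $\pi_P(z_s)=p$ by (1.4), so $r=\pi_Q(z_s)$ satisfies $\|r-p\|\le\delta$. Again by (1.4), $\langle z_s-r,r-q\rangle\ge0$ and $-s\langle w-q,r-q\rangle\ge0$. Adding these gives

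$$s\langle u,r-q\rangle\ge\langle r-p,r-q\rangle\ge\langle r-p,p-q\rangle\ge-\delta\|p-q\|.$$

Hence $\langle u,p-q\rangle\ge-\delta\|u\|-\delta\|p-q\|/s$. Letting $s\to\infty$, we obtain

$$\|z-w\|^2=\|p-q+u\|^2\ge\|p-q\|^2-2\delta\|u\|+\|u\|^2\ge\|p-q\|^2-\delta^2.\qquad\square$$

*Proof of Theorem 1.* Put $\kappa(\lambda)=2\lambda\mu-\lambda^2L^2-\alpha^2$. Apply Lemma 1 with $\delta=\alpha\|x-y\|$, expand the square, and use (1.1) and (1.2). For $\lambda\ge0$ this gives

$$\|T_\lambda x-T_\lambda y\|^2\le\|x-y-\lambda(F(x)-F(y))\|^2+\alpha^2\|x-y\|^2\le(1-\kappa(\lambda))\|x-y\|^2.\tag{2.5}$$

The hypothesis on $\alpha$ implies $\alpha<\mu/L\le1$. Thus $\kappa(\mu/L^2)=\mu^2/L^2-\alpha^2>0$, and $T_{\mu/L^2}$ has a unique fixed point $x_*$. By (1.4), the fixed points of $T_\lambda$ for $\lambda>0$ are exactly the solutions of (1.3). So $x_*$ is the unique solution, and $T_\lambda x_*=x_*$ for every $\lambda\ge0$.

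Condition (2.3), when squared, reads $\kappa(\lambda(t))\ge2\alpha(1-\alpha)$, and in particular forces $\lambda(t)\ge0$. By (2.5), equation (2.2) is globally Lipschitz in $x$, so it has a unique global trajectory. Let $v=x-x_*$ and $V=\|v\|^2$. Subtract $x_*$ from both sides of (2.2) and square:

$$V+V'\le\|v+v'\|^2=\|T_{\lambda(t)}x-T_{\lambda(t)}x_*\|^2\le\big(1-\kappa(\lambda(t))\big)V.\tag{2.6}$$

Thus $V'\le-\kappa(\lambda(t))V$. Both choices of $a_0$ satisfy $a_0\le\kappa(\lambda(t))$: the second as just noted, and the first because dropping the cross term of the square in $a(t)$ gives $a(t)\le\kappa(\lambda(t))$. Hence $V(t)\exp\{a_0t\}$ is nonincreasing, which is (2.4). $\square$

**Remark 1.** Existence, uniqueness and (2.6) used only $\alpha<\mu/L$ and $\lambda(t)\ge0$. Under these weaker conditions we have therefore proved

$$\|x(t)-x_*\|^2\le\exp\Big\{-\int_0^t\kappa(\lambda(s))\,ds\Big\}\|x_0-x_*\|^2.$$

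With $\lambda=\mu/L^2$, the trajectory of (2.2) converges exponentially, and the iteration $x_{k+1}=T_\lambda x_k$ converges linearly, for every $\alpha<\mu/L$. This is the whole range of the existence theorem of [5].

**Remark 2.** Write $\theta^2=1-2\lambda\mu+\lambda^2L^2$ with $\theta\ge0$. The classical splitting gives (2.5) with the factor $(\alpha+\theta)^2$ in place of $\alpha^2+\theta^2$. It is quicker to prove than Lemma 1, and it suffices if $\lambda(t)$ is kept away from the endpoints of (2.3). For that restricted statement our only saving is the single line (2.6), which condenses the Lyapunov computation in [3]. At the endpoints the classical factor equals $1$ and yields no convergence. With Lemma 1 the same two displays cover the closed interval without separate cases. They also replace the further variational-inequality computations in Sections 4 and 5 of [3], as we now show.

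## 3. METHOD FOR TRANSLATED SETS $C(x)=c(x)+\bar C$

Let $\bar C$ be nonempty, closed and convex, and let $c$ be Lipschitz continuous with constant $l$. Then

$$\pi_{C(x)}(z)=z-(I-\pi_{\bar C})(z-c(x)).$$

Since $I-\pi_{\bar C}$ is nonexpansive, (2.1) holds with $\alpha=l$, as noted in [5].

For these sets a second rate is derived in [3] with the help of the inequality

$$\|F(x)-F(y)\|^2\le(L+\mu)\langle F(x)-F(y),x-y\rangle-L\mu\|x-y\|^2.\tag{3.1}$$

It holds when $F$ is a gradient. It does not follow from (1.1) and (1.2) alone: for a plane rotation through an acute angle $\varphi$, where $L=1$ and $\mu=\cos\varphi$, it would say $1\le\mu^2$. We therefore treat (3.1) as an extra assumption.

Let $d=x-y$, $g=F(x)-F(y)$ and $0<\lambda\le2/(L+\mu)$. By (3.1) and (1.1),

$$\|d-\lambda g\|^2\le(1-\lambda^2L\mu)\|d\|^2-\lambda\big(2-\lambda(L+\mu)\big)\langle g,d\rangle\le(1-\lambda\mu)^2\|d\|^2.$$

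So (2.5) holds with $\kappa$ replaced by

$$\tilde\kappa(\lambda)=\lambda\mu(2-\lambda\mu)-l^2.$$

Suppose that $0<\lambda(t)\le2/(L+\mu)$ and $\tilde\kappa(\lambda(t))\ge A_0>0$ for all $t$. Then $T_{\lambda(0)}$ is a contraction, (1.3) has a unique solution, and (2.6) gives

$$\|x(t)-x_*\|^2\le\exp\{-A_0t\}\,\|x_0-x_*\|^2.$$

Under (3.1) this contains the estimate of [3, Section 4], whose rate is the smaller quantity $\tilde\kappa(\lambda)-2lL\lambda$.

## 4. SECOND-ORDER GRADIENT-TYPE METHOD

Consider, for a constant $\beta>0$ and continuous $\lambda(t)>0$, the method

$$\beta x''+x'+x=T_{\lambda(t)}x.\tag{4.1}$$

Theorem 4 of [3] concerns this method. Its proof also uses (3.1), and without that assumption the theorem is false. To see this, regard $H=\mathbb C$ as a real plane and take

$$C(x)\equiv H,\qquad F(x)=\tfrac15(1+i\sqrt{24})\,x,\qquad\lambda\equiv1,\qquad\beta=\tfrac14.$$

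Here $\mu=1/5$, $L=1$ and $l=0$, and all hypotheses of that theorem hold (the step size is written there both as $\lambda(t)$ and as $\alpha(t)$). Equation (4.1) has the solution $x(t)=\exp\{\sigma t\}$ with $\sigma=-2+2\sqrt\omega$, where $\omega=(4-i\sqrt{24})/5$ and the root is the principal one. Since $(\operatorname{Re}\sqrt\omega)^2=(\sqrt{40}+4)/10>1$, this solution is unbounded.

We prove a corrected statement by squaring the equation once more. Assume (2.1), and let $A(t)>0$ be nonincreasing and locally Lipschitz, with

$$A(t)\le\kappa(\lambda(t)),\qquad4\beta A(0)<1,\qquad\sqrt{1-4\beta A(0)}\ge4\beta-1.\tag{4.2}$$

By (2.5), $T_{\lambda(0)}$ is a contraction, so (1.3) has a unique solution $x_*$. Also, (4.1) has a unique global trajectory for any $x(0)$ and $x'(0)$. Following the approach of [3], which refers to Nedić [4], we use the roots of $\beta s^2-s+A(t)$:

$$b=\frac{1-\sqrt{1-4\beta A}}{2\beta},\qquad f=\frac{1+\sqrt{1-4\beta A}}{2\beta}.$$

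They satisfy $\beta(b+f)=1$ and $\beta bf=A$, so $b\ge A$. (The formula for $b$ in [3] lacks the $2$ in the denominator, which the identity $\beta(b+f)=1$ stated there requires.) The function $f$ is nondecreasing, and the last condition in (4.2) says that $f(0)\ge2$.

Let $v=x-x_*$, $V=\|v\|^2$ and $W=\|v+v'\|^2=V+V'+\|v'\|^2$. By (2.5) and (4.2), $\|\beta v''+v'+v\|^2\le(1-A)V$. Expanding and dropping $\beta^2\|v''\|^2$, we get

$$\beta W'+(1-\beta)V'+AV\le(2\beta-1)\|v'\|^2.$$

Hence $U=W+(f-1)V$ satisfies, almost everywhere,

$$\beta(U'+bU-f'V)=\beta W'+(1-\beta)V'+AV+\beta b\|v'\|^2\le\beta(2-f)\|v'\|^2\le0.$$

Put $E=U/(f-1)$, so that $V\le E\le V+W$. Then

$$(f-1)(E'+bE)=U'+bU-f'E\le f'(V-E)\le0.$$

Integrating $E'\le-bE$ proves the following theorem.

**Theorem 2.** *Let (1.1), (1.2) and (2.1) hold, let $\beta>0$, and let $\lambda(t)>0$ be continuous. Let $A(t)>0$ be a nonincreasing, locally Lipschitz function satisfying (4.2). Then (1.3) has a unique solution $x_*$, and every trajectory of (4.1) satisfies*

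$$\|x(t)-x_*\|^2\le\Big(\|x(0)-x_*\|^2+\|x(0)-x_*+x'(0)\|^2\Big)\exp\Big\{-\int_0^tb(s)\,ds\Big\}.$$

*In particular, $x(t)\to x_*$ exponentially if $\inf_tA(t)>0$. If $C(x)=c(x)+\bar C$ is as in Section 3, (3.1) holds and $\lambda(t)\le2/(L+\mu)$, then $\kappa$ may be replaced by $\tilde\kappa$ in (4.2).*

The function $A=\lambda\mu(2-\lambda\mu)-l-lL\lambda$ used in [3] is at most $\tilde\kappa(\lambda)$, because $l<1$ there. Under (3.1) and the conditions on $\beta$ in (4.2), Theorem 2 applies to this function when it is nonincreasing, and to $\min_{s\le t}A(s)$ otherwise.
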